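# Nonmaximality Theorems for the Sum of Two Maximal Monotone Operators under Rotations and Rank-One Changes of Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ and $A$ be maximal monotone operators on a real Hilbert space with $0\in D(T)\cap D(A)$. The maximality theorems of Browder and Hess and of Asfaw place separate conditions on the two operators, and so give the maximality of $T+U^*AU$ for every orthogonal $U$. We show how far a theorem of this kind can go. Say that a domain has finite codimension if it lies in a closed subspace of finite codimension and has interior there. If neither domain has finite dimension or finite codimension, then $T+U^*AU$ is not maximal for some orthogonal $U$. If $A0$ contains no half-line, as when $A$ is densely defined or single valued, then all these sums are maximal exactly when $0\in\operatorname{int}D(A)$, or $D(T)=\{0\}$, or $D(T)$ has finite codimension. With isomorphisms in place of orthogonal maps and $1<p<\infty$, this equivalence holds in $\ell^p$ and fails in $L^p(0,1)$ for $p\ne2$. In every reflexive space, if $A0$ contains no half-line and $D(T)\neq\{0\}$, the condition $0\in\operatorname{int}(D(A)-D(T))$ is necessary and sufficient for maximality to survive small rank-one changes of variable in $A$. An application to variational inequalities is included.

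## 1. Preliminaries

Throughout, $X$ is a real reflexive Banach space, and $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$. A real Hilbert space is denoted by $H$ and identified with its dual, and $O(H)$ is its group of surjective linear isometries. The support function of a set $C$ is $\sigma_C$, and the normal cone operator of a closed convex set $K$ is $N_K$. An operator $A:X\supseteq D(A)\to2^{X^*}$ has graph $G(A)$. For a bounded linear map $U$ on $X$ we put
$$A^U=U^*AU.$$
If $A$ is maximal monotone and $U$ is an isomorphism of $X$ onto itself, then $A^U$ is maximal monotone with domain $U^{-1}D(A)$.

A maximal monotone operator $S$ has closed convex values. For $(x,v)\in G(S)$ and $\eta\in X^*$, monotonicity and maximality give
$$v+\mathbb R_+\eta\subset Sx\iff\langle\eta,y-x\rangle\le0\ \text{ for all }y\in D(S).\tag{1}$$
In particular, if $0\in D(S)$, then $S0$ contains no half-line if and only if the convex cone generated by $D(S)$ is dense.

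**Definition 1.** A set $D\subset X$ containing $0$ has

(i) *finite dimension* if its linear span is finite dimensional;

(ii) *finite codimension* if it is contained in a closed subspace $M$ of finite codimension, possibly $M=X$, and has nonempty interior relative to $M$.

For monotone $T$, let $\Gamma(T)$ be the set of $y\in X$ for which there are $y^*\in X^*$ and $c\in\mathbb R$ with
$$\langle v,x-y\rangle\ge\langle y^*,x\rangle-c\quad\text{for all }(x,v)\in G(T).\tag{2}$$
This is the projection to $X$ of the domain of the Fitzpatrick function of $T$. It is convex and contains $D(T)$. Directly from (2), we have $\Gamma(T)\cap\Gamma(A)\subset\Gamma(T+A)$ and $\Gamma(A(\cdot+z))=\Gamma(A)-z$, and $\Gamma(A^U)=U^{-1}\Gamma(A)$ for isomorphisms $U$.

We use the following sum theorem of Simons and Zălinescu [1]; see also [2, Section 24].

**Lemma 2.** *Let $T$ and $A$ be maximal monotone on $X$. If $\bigcup_{\lambda>0}\lambda(\Gamma(A)-\Gamma(T))$ is a closed subspace, then $T+A$ is maximal monotone.*

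Lemma 2 covers Rockafellar's condition $\operatorname{int}D(T)\cap D(A)\ne\emptyset$ [3] and the condition $0\in\operatorname{int}(D(A)-D(T))$ of Attouch, Riahi, and Théra [4]. Yang [5] has shown that Rockafellar's condition does not suffice in general Banach spaces.

Asfaw [6] sought weaker hypotheses by means of the bound
$$\inf\{\langle v,x-y\rangle:(x,v)\in G(T),\ \|x\|\le r\}>-\infty\quad\text{for every }r>0.\tag{3}$$
In [6, Theorem 5], $T$ satisfies (3) for all $y$ near a point $x_0$, and $A$ satisfies it at $x_0$. In [6, Theorem 10], which builds on Browder and Hess [7, Theorem 9], $T$ is quasibounded and $A$ satisfies (3) at $0$. In [6, Theorem 13], $A$ is the subdifferential of a densely defined function with a growth bound. These hypotheses are checked on each operator separately. When $x_0=0\in D(T)\cap D(A)$, they are unaffected if $A$ is replaced by $A^U$ for an isomorphism $U$.

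The main purpose of this paper is to find what any theorem with this invariance must assume. In Hilbert space, Theorem 10 shows that one of the two domains must have finite dimension or finite codimension. The admissible pairs are listed exactly in Theorem 13 when $A0$ contains no half-line, and in Corollary 14 when both domains are symmetric. We do not classify the remaining pairs with a domain of finite dimension or codimension. Theorems 15 and 16 treat other reflexive spaces. The sufficiency parts of these results are consequences of Lemma 2; the contribution lies in the necessity parts and the examples.

The closest earlier result is von Neumann's theorem [8]: an unbounded self-adjoint operator $A$ on a separable Hilbert space satisfies $D(A)\cap D(U^*AU)=\{0\}$ for some unitary $U$. Its extensions in [9–11] concern linear operators and operator ranges, and it fails without separability [11]. Our operators are nonlinear and multivalued, and the space need not be separable. For such operators a trivial common domain does not imply nonmaximality (Example 12), so a further argument is required.

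Particular pairs showing that interiority cannot be much weakened appear in [12, 13]. Ernst and Théra [14] proved a necessity theorem for the interiority condition of convex analysis in which the second function is free to vary. Here both operators are prescribed, and only their relative position varies.

*Except in Proposition 17, $T$ and $A$ are from now on maximal monotone with $0\in D(T)\cap D(A)$.* Subtracting constants from them changes $T+A^U$ only by a constant, so we assume that $0\in T0\cap A0$.

Let $C_T$ be the set of $y\in B$ for which (2) holds with $c=1$ and some $y^*\in B^*$. It is the projection of a bounded closed convex subset of $X\times X^*$. Hence it is weakly compact and convex, and it contains $0$. Since $\langle v,x\rangle\ge0$ on $G(T)$, inequality (2) persists when $(y,y^*,c)$ is multiplied by $t\in[0,1]$. Therefore
$$C_T\subset\Gamma(T),\qquad D(T)\subset\Gamma(T)\subset\bigcup_{m\ge1}mC_T.\tag{4}$$

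**Lemma 3.**

(i) *We have $\operatorname{int}(\Gamma(A)-\Gamma(T))\subset D(A)-D(T)$. In particular, $\operatorname{int}(\Gamma(A)+Y)\subset D(A)+Y$ for every closed subspace $Y$.*

(ii) *If $0\in\operatorname{int}(D(A)-D(T))$, then $0\in\operatorname{int}(C_A-C_T)$.*

(iii) *If $A0$ contains no half-line and $\Gamma(A)-\Gamma(T)$ has nonempty interior, then $0\in\operatorname{int}(D(A)-D(T))$.*

*Proof.* (i) If $z$ is interior to $\Gamma(A)-\Gamma(T)$, then $T+A(\cdot+z)$ is maximal by Lemma 2, so its domain is nonempty. For the second assertion take $T=N_Y$.

(ii) By (4), the closed convex set $C_A-C_T$ is absorbing. By Baire's theorem it is a neighborhood of $0$.

(iii) If $0$ were not interior to the convex set $\Gamma(A)-\Gamma(T)$, some $\eta\ne0$ would be nonpositive on it, and hence on $D(A)$. Then (1) would give a half-line in $A0$. Now apply (i). □

**Definition 4.** A bounded set $C\subset X$ is *flat* if, for every finite dimensional subspace $F$ and every $\varepsilon>0$, there is $\eta\in F^\perp$ with $\|\eta\|=1$ and $\sigma_C(\eta)\le\varepsilon$. A set is *thin* if it is contained in a countable union of flat sets.

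Closed convex hulls, scalar multiples, and translates of flat sets are flat. For a translate by $z$, replace $F$ by $F+\mathbb Rz$. No ball is flat, so thin sets are meager. In $H$, the orthogonal projection onto a hyperplane $e^\perp$ sends flat sets to flat subsets of $e^\perp$, as one sees by using $F+\mathbb Re$. Finally, if a nonempty weakly compact convex set $C$ is not flat, the separation theorem gives
$$C+F\supset\varepsilon B\quad\text{for some finite dimensional }F\text{ and some }\varepsilon>0.\tag{5}$$

The next lemma adapts the description of compactly epi-Lipschitzian convex sets by Borwein, Lucet, and Mordukhovich [15].

**Lemma 5.** *If $D(T)$ does not have finite codimension, then $C_T$ is flat. Hence $\Gamma(T)$ and $D(T)$ are thin.*

*Proof.* Suppose that $C=C_T$ is not flat. By (5), there is a subspace $F$ of least finite dimension such that $C+F$ has nonempty interior. Let $M=\operatorname{span}C=\bigcup_m m(C-C)$. Then $X=M+F$ and $D(T)\subset M$.

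If $M\cap F\ne\{0\}$, write $F=F'\oplus\mathbb R(b-a)$ with distinct $a,b\in C$. Countably many translates of the closed set $Z=C+[a,b]+F'$ cover $C+F$, so $Z$ has nonempty interior. Since $Z\subset2(C+F')$, this contradicts the choice of $F$.

Thus $X=M\oplus F$ algebraically. The projection $\Pi$ onto $M$ along $F$ is bounded on $C+F$, and is therefore continuous. So $M$ is closed. By Lemma 3(i), $\operatorname{int}(C+F)\subset D(T)+F$. Applying the open map $\Pi:X\to M$, we find that $D(T)$ has interior in $M$, contrary to the hypothesis. □

A category argument for disjointness of ranges of compact operators is due to Israel [16]; see also [11, Proposition 4.1]. We need a version without norm compactness or symmetry. For separable $H$, the group $O(H)$ is completely metrizable in the strong operator topology, and "residual" refers to this topology.

**Lemma 6.** *Let $H$ be separable and infinite dimensional, and let $E_1,E_2\subset H$ be thin. Then $E_1\cap U^{-1}E_2\subset\{0\}$ for a residual set of $U\in O(H)$.*

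*Proof.* We may assume that $E_1$ and $E_2$ are flat, closed, and convex. For $a\in H$ let
$$Z_a=\{U\in O(H):\text{some }x\in E_1\text{ has }Ux\in E_2\text{ and }\langle a,x\rangle\ge1\}.$$
It suffices to show that $Z_a$ is closed and has empty interior, since $a$ may then be restricted to a countable dense set.

Let $U_n\in Z_a$ have witnesses $x_n$, and let $U_n\to U$ in $O(H)$. Along a subsequence, $x_n\rightharpoonup x\in E_1$. Since $U_n^*\to U^*$ strongly, we have $U_nx_n\rightharpoonup Ux$. Thus $U\in Z_a$, and $Z_a$ is closed.

Next we approximate a given $U_0$ from outside $Z_a$. Replacing $E_2$ by $U_0^{-1}E_2$, we may take $U_0=I$. Let $F$ be a finite dimensional subspace containing $a$. Take $\varepsilon>0$ so small that $\kappa=(1+9\varepsilon^2\|a\|^2)^{1/2}<2$. Choose unit vectors $\eta\perp F$ and $\zeta\perp F+\mathbb R\eta$ with $\sigma_{E_1}(\eta)\le\varepsilon$ and $\sigma_{E_2}(\zeta)\le\varepsilon$.

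The vector $\theta=(3\varepsilon a-\eta)/\kappa$ has norm one and is orthogonal to $\zeta$. The reflection
$$Uz=z-\langle\theta-\zeta,z\rangle(\theta-\zeta)$$
exchanges $\theta$ and $\zeta$. If $x\in E_1$ and $\langle a,x\rangle\ge1$, then
$$\langle\zeta,Ux\rangle=\langle\theta,x\rangle\ge2\varepsilon/\kappa>\varepsilon,$$
so $Ux\notin E_2$. Hence $U\notin Z_a$. Moreover, $\|Uz-z\|\le3\sqrt2\,\varepsilon\|a\|\|z\|$ for $z\in F$. As $F$ is arbitrary and $\varepsilon$ is arbitrarily small, such maps occur in every neighborhood of $I$. □

The first half of the next proof uses an idea from the work of Zajíček [17] and Veselý [18]: the points where a monotone operator has very large values lie on countably many finite dimensional Lipschitz surfaces.

**Lemma 7.** *Let $X=H$ be separable, and suppose that $D(T)$ does not have finite dimension. There is $x_0\in C_T\setminus\{0\}$ such that $T(tx_0)$ is thin, possibly empty, for every $t>0$.*

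*Proof.* Fix a countable dense set $\Lambda\subset H$. For a nonempty finite set $\Phi\subset\Lambda$, put $|d|_\Phi=\max_{\varphi\in\Phi}|\langle\varphi,d\rangle|$. For an integer $k\ge1$, let $E(\Phi,k)$ consist of the points $x\in D(T)\cap kB$ such that
$$\sigma_{Tx}(d)\ge k^{-1}\|d\|-|d|_\Phi\quad\text{for all }d\in H.\tag{6}$$

Suppose that $Tx$ is not thin. Then some $C=Tx\cap jB$ is not flat, and (5) gives
$$C+\bigl(F\cap(j+\varepsilon)B\bigr)\supset\varepsilon B.$$
Choose $\Phi$ so that the compact set $F\cap(j+\varepsilon)B$ lies in $\Phi+\frac\varepsilon2B$. Then $\sigma_C(d)+|d|_\Phi\ge\frac\varepsilon2\|d\|$ for all $d$. Thus $x\in E(\Phi,k)$ for all large $k$.

For $x,x'\in E(\Phi,k)$, monotonicity gives $\sigma_{Tx}(x'-x)+\sigma_{Tx'}(x-x')\le0$. By (6),
$$\|x-x'\|\le k|x-x'|_\Phi .$$
Hence $\overline{E(\Phi,k)}$ is a Lipschitz image of a compact subset of $\mathbb R^n$, where $n$ is the cardinality of $\Phi$. The set
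$$Z(\Phi,k)=\{sx:0\le s\le k,\ x\in\overline{E(\Phi,k)}\}$$
is therefore compact and has Hausdorff dimension at most $n+1$.

By (4), the closed convex set $C_T$ is infinite dimensional. Each nonempty relatively open subset of it contains simplices of every dimension. So each $Z(\Phi,k)\cap C_T$ is nowhere dense in $C_T$. Baire's theorem gives a nonzero $x_0\in C_T$ outside all these sets. If $T(tx_0)$ were not thin, we would have $tx_0\in E(\Phi,k)$ for some $\Phi$ and some $k\ge1/t$, and hence $x_0\in Z(\Phi,k)$. □

For support functions and $\Omega=X$, the following lemma is the nonattainment principle used by Ernst and Théra [14]. We need a local form.

**Lemma 8.** *Let $g:X\to(-\infty,\infty]$ be convex and lower semicontinuous with dense domain, and let $\Omega$ be a nonempty open set. If $\partial g(h)\ne\emptyset$ for all $h\in\Omega\cap\operatorname{dom}g$, then $g$ is finite everywhere.*

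*Proof.* The nonempty set $G=\{(h,g(h)):h\in\Omega\cap\operatorname{dom}g\}$ is obtained from $(\Omega\times\mathbb R)\cap\operatorname{epi}g$ by removing the closed sets $\operatorname{epi}g+(0,1/k)$, $k\geq1$. It is thus a $G_\delta$ subset of $X\times\mathbb R$, and so a Baire space.

The points of $G$ at which $\partial g(h)$ meets $mB^*$ form a relatively closed set, by weak compactness, and these sets cover $G$. Hence there are $h_0\in\operatorname{dom}g$, $\delta>0$, and $m\ge1$ with the following property. Whenever $\|h-h_0\|<\delta$ and $|g(h)-g(h_0)|\le\delta$, there is a subgradient at $h$ of norm at most $m$, and consequently
$$g(h)-g(h_0)\le m\|h-h_0\|.\tag{7}$$

Let $h\in\operatorname{dom}g$ with $\|h-h_0\|<\delta/m$. The restriction of $g$ to $[h_0,h]$ is continuous, and by (7) it never takes the value $g(h_0)+\delta$. So $g(h)<g(h_0)+\delta$. By density and lower semicontinuity, $g$ is finite on a ball. Its domain is then a dense convex set with interior, and equals $X$. □

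The last lemma reduces the Hilbert space results to the separable case.

**Lemma 9.** *Let $X=H$, suppose that neither $D(T)$ nor $D(A)$ has finite codimension, and let $\Sigma\subset H$ be countable. There is a separable closed subspace $H_0\supset\Sigma$ with the following properties.*

(i) *The operators $T_0,A_0$ with graphs $G(T)\cap H_0^2$ and $G(A)\cap H_0^2$ are maximal monotone on $H_0$, and neither domain has finite codimension in $H_0$.*

(ii) *If $V\in O(H_0)$ and $T+A^{V\oplus I}$ is maximal, then $T_0+A_0^V$ is maximal on $H_0$.*

*Proof.* By Lemma 5, there are orthonormal sequences $(\eta_n)$ and $(\zeta_n)$ with $\sigma_{C_T}(\eta_n)\to0$ and $\sigma_{C_A}(\zeta_n)\to0$. Take the smallest $\mathbb Q$-linear subspace that contains them and $\Sigma$ and is invariant under $(I+T)^{-1}$ and $(I+A)^{-1}$. It is countable, and its closure $H_0$ is invariant under both resolvents. Minty's theorem shows that $T_0$ and $A_0$ are maximal.

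Suppose that $D(T_0)$ has finite codimension in $H_0$. By (4) and Baire's theorem, there is a finite dimensional $F\subset H_0$ such that $(C_T\cap H_0)+(F\cap B)$ contains a ball of $H_0$, with center $z$ and radius $\rho>0$. This is impossible, because
$$\rho\le\sigma_{C_T}(\eta_n)+\sigma_{F\cap B}(\eta_n)-\langle\eta_n,z\rangle\to0.$$
The same argument applies to $A_0$.

For (ii), let $f\in H_0$ and write $f=x+v+w$ with $v\in Tx$ and $w\in A^{V\oplus I}x$. Let $P$ be the orthogonal projection onto $H_0$, and let $Q=I-P$. For $(y,u)\in G(T_0)$,
$$\langle Pv-u,Px-y\rangle\ge-\langle Qv,Qx\rangle.\tag{8}$$
The infimum of the left side is at most $0$, because $T_0$ is maximal. So $\langle Qv,Qx\rangle\ge0$, and likewise $\langle Qw,Qx\rangle\ge0$. Since $Qx+Qv+Qw=0$, we get $Qx=0$. Now (8) gives $Pv\in T_0x$, and similarly $Pw\in A_0^Vx$. Thus $I+T_0+A_0^V$ is surjective. □

## 2. Main Results

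We begin with the general obstruction.

**Theorem 10.** *Let $T$ and $A$ be maximal monotone operators on a real Hilbert space $H$ with $0\in D(T)\cap D(A)$. Suppose that neither domain has finite dimension or finite codimension. Then $T+U^*AU$ is not maximal monotone for some $U\in O(H)$.*

*Proof.* Choose sequences in $G(T)$ and in $G(A)$, each with linearly independent first coordinates. Applying Lemma 9 with all their coordinates in $\Sigma$, we may assume that $H$ is separable.

Lemma 7 gives a point $x_0$ for $T$ and a point $y_0$ for $A$. After shortening one of them, we have $\|x_0\|=\|y_0\|$. Replace $A$ by $A^{U_0}$, where $U_0\in O(H)$ sends $x_0$ to $y_0$. With $e=x_0/2$, we now have
$$[0,2e]\subset\Gamma(T)\cap\Gamma(A),\qquad Te\text{ and }Ae\text{ are thin}.\tag{9}$$

Let $P$ be the orthogonal projection onto $H'=e^\perp$. Since $P(Te)$ is meager in $H'$, there is $z\in H'\setminus P(Te)$. By Lemma 5 and (9), the sets
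$$E_1=P(D(T))\cup\bigl(z-P(Te)\bigr),\qquad E_2=P(D(A))\cup P(Ae)$$
are thin in $H'$. Lemma 6 gives $V\in O(H')$ with $E_1\cap V^{-1}E_2\subset\{0\}$. Extend $V$ to $U\in O(H)$ by $Ue=e$, and put $S=T+A^U$.

If $x\in D(S)$, then $Px\in E_1\cap V^{-1}E_2$. Therefore $D(S)\subset\mathbb Re$. Also,
$$z\notin P(Se).\tag{10}$$
Indeed, suppose that $z=Pv+V^{-1}Pw$ with $v\in Te$ and $w\in Ae$. Then $z-Pv\in E_1\cap V^{-1}E_2$, so $z=Pv$, contrary to the choice of $z$.

Suppose that $S$ is maximal. As $U$ fixes $e$, (9) gives $[0,2e]\subset\Gamma(S)$. Thus $e$ is interior to $\Gamma(S)+H'$, and Lemma 3(i) gives $e\in D(S)+H'$. Since $D(S)\subset\mathbb Re$, it follows that $e\in D(S)$. By (1), $Se+H'=Se$. Hence $P(Se)=H'$, which contradicts (10). □

Both exceptions are needed. If $M$ and $N$ are closed subspaces and $M$ has finite dimension or finite codimension, then $M^\perp+(U^{-1}N)^\perp$ is closed. So $N_M+(N_N)^U$ is maximal for every $U\in O(H)$.

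Theorem 10 immediately limits all maximality theorems with separate, rotation invariant hypotheses.

**Corollary 11.** *Let $\mathcal P$ and $\mathcal Q$ be classes of maximal monotone operators on $H$ whose domains contain $0$, and let $\mathcal Q$ be invariant under $A\mapsto A^U$ for $U\in O(H)$. Suppose that $T+A$ is maximal for all $T\in\mathcal P$ and $A\in\mathcal Q$. Then one of the two classes consists entirely of operators whose domains have finite dimension or finite codimension.*

Lemmas 5 and 6 also give a nonlinear form of von Neumann's theorem. If $H$ is separable and neither domain has finite codimension, then $D(T)\cap D(A^U)=\{0\}$ for a residual set of $U$. The next example shows that this does not suffice for Theorem 10, since the maps required there may form a meager set.

**Example 12.** On $\ell^2$ let $T=A=\partial\|\cdot\|_1$. The domain consists of the finitely supported sequences, so Theorem 10 applies. The subgradient inequality gives $\ell^1\subset\Gamma(T)$. Hence $\ell^1\cap U^{-1}\ell^1=\{0\}$ for a residual set of $U$.

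For such $U$, the convex set $T0+U^*T0$ contains $B$. Its support function $\|x\|_1+\|Ux\|_1$ is infinite for all $x\ne0$, so the set is dense and therefore equals $\ell^2$. Thus $T+T^U$ has graph $\{0\}\times\ell^2$ and is maximal.

When $A$ is densely defined or single valued, the following theorem gives a complete answer.

**Theorem 13.** *Let $T$ and $A$ be maximal monotone on $H$ with $0\in D(T)\cap D(A)$, and suppose that $A0$ contains no half-line. Then $T+U^*AU$ is maximal for every $U\in O(H)$ if and only if at least one of the following holds:*

(i) $0\in\operatorname{int}D(A)$;

(ii) $D(T)=\{0\}$;

(iii) *$D(T)$ has finite codimension.*

*Proof.* We prove sufficiency for any isomorphism $U$ of a reflexive space $X$. The hypotheses on $A$ pass to $A^U$, so take $U=I$. Case (i) follows from Lemma 2. In case (ii), $T0=X^*$ and $T+A=T$.

In case (iii), let $M$ be as in Definition 1. The span of $D(A)$ is dense, so $D(A)$ contains a basis $y_1,\dots,y_k$ of a complement of $M$. The subset $\operatorname{co}\{0,y_1,\dots,y_k\}-D(T)$ of $\Gamma(A)-\Gamma(T)$ has nonempty interior. Lemmas 3(iii) and 2 give maximality.

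Conversely, suppose that (i)–(iii) fail. Then $D(A)$ does not have finite codimension. Otherwise, having dense span, it would have interior, and Lemma 3(iii) applied to $N_{\{0\}}$ and $A$ would give (i).

Fix $(e,v_1)\in G(T)$ with $e\ne0$. By Lemma 9 with $\Sigma=\{e,v_1\}$, we may assume that $H$ is separable. Both domains are thin, and monotonicity gives $\sigma_{T0}(e)\le\langle v_1,e\rangle$.

Suppose first that $A0$ is bounded. By Lemma 6, choose $U$ so that $S=T+A^U$ has domain $\{0\}$. The functional $\langle\cdot,e\rangle$ is bounded above on $S0$. So $S0\ne H$, and $S$ is not maximal.

Suppose next that $A0$ is unbounded. Then $g=\sigma_{A0}$ is not finite everywhere, by the uniform boundedness principle. Its domain is a convex cone containing $D(A)$, and is therefore dense. By Lemma 8, there is a vector $e'$ at which the supremum defining $g$ is finite and not attained. Necessarily $e'\neq0$. After scaling $e'$ and rotating $A$, we may assume that $e'=e$.

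Apply Lemma 6 in $e^\perp$ to the projections of $D(T)$ and $D(A)$. It gives $U\in O(H)$ with $Ue=e$ such that $S=T+A^U$ has domain in $\mathbb Re$. If $S$ were maximal, $S0$ would be closed and invariant under translation by $e^\perp$. The set
$$\langle S0,e\rangle=\langle T0,e\rangle+\langle A0,e\rangle$$
would then be closed in $\mathbb R$. But it is nonempty and bounded above, and it has no largest element because the second summand has none. This is a contradiction. □

In particular, if $A0$ contains no half-line, then $A+U^*AU$ is maximal for every $U\in O(H)$ exactly when $0\in\operatorname{int}D(A)$.

Theorems 10 and 13 together settle the case of symmetric domains. This case includes linear relations and subdifferentials of even functions.

**Corollary 14.** *Let $T$ and $A$ be maximal monotone on $H$, with domains that contain $0$ and are symmetric about it. Then $T+U^*AU$ is maximal for every $U\in O(H)$ if and only if, possibly after exchanging $T$ and $A$, one of the following holds:*

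(i) $D(T)=\{0\}$;

(ii) *$D(T)$ has finite codimension;*

(iii) *$D(T)$ has finite dimension, and $D(A)$ has nonempty interior relative to its closed span.*

*Proof.* Since $(T+A^U)^W=T^W+A^{UW}$, the property in question is symmetric in $T$ and $A$ and is unchanged by rotating either operator.

Case (i) is clear. In cases (ii) and (iii), the subspace $Y=\operatorname{span}D(T)+\operatorname{span}D(A^U)$ is closed. By (1), $Y^\perp$ lies in $T0$ and in $A^U0$. Taking $x=0$ in (2), we see that $\Gamma(T)$ and $\Gamma(A^U)$ lie in $Y$. By symmetry of the domains, the cone generated by $\Gamma(A^U)-\Gamma(T)$ equals $Y$. Lemma 2 applies.

Suppose that (i)–(iii) fail in both orders. By Theorem 10, we need only treat the case where $D(T)\ne\{0\}$ has finite dimension and $D(A)$ has empty interior in its closed span $N$. The space $N$ is infinite dimensional. Otherwise $\Gamma(A)+N^\perp$ would have interior, and so would $D(A)+N^\perp$ by Lemma 3(i).

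Rotate $T$ so that $D(T)\subset N$. By (1), $Tx=T_Nx+N^\perp$ and $Ax=A_Nx+N^\perp$ for maximal monotone operators $T_N,A_N$ on $N$. By symmetry of $D(A)$, the set $A_N0$ contains no half-line. Theorem 13 gives $V\in O(N)$ for which $T_N+A_N^V$ is not maximal. Then $T+A^{V\oplus I}$ is not maximal. □

We now return to an arbitrary reflexive space. The condition $0\in\operatorname{int}(D(A)-D(T))$ is not necessary for maximality, as one sees by taking $T=A$ unbounded, positive, and self-adjoint. The next theorem shows that, under its hypotheses, any maximality obtained without this condition is destroyed by arbitrarily small rank-one changes of variable.

**Theorem 15.** *Let $T$ and $A$ be maximal monotone on a real reflexive Banach space $X$ with $0\in D(T)\cap D(A)$. Suppose that $A0$ contains no half-line and that $D(T)\ne\{0\}$. Fix $\xi\in X^*$ not vanishing identically on $D(T)$, and put $U_hx=x+\langle\xi,x\rangle h$ for $h\in X$. The following are equivalent:*

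(a) $0\in\operatorname{int}(D(A)-D(T))$;

(b) *$T+U^*AU$ is maximal for all $U$ in an operator norm neighborhood of $I$;*

(c) *$T+U_h^*AU_h$ is maximal for all $h$ in some nonempty open set.*

*Proof.* Assume (a). By Lemma 3(ii), $C_A-C_T\supset\delta B$ for some $\delta\in(0,1)$. If $\|U-I\|<\delta/2$, comparison of support functions gives $C_A-UC_T\supset\frac\delta2B$. So $\Gamma(A^U)-\Gamma(T)$ is a neighborhood of $0$, and Lemma 2 gives (b). Clearly (b) implies (c).

Assume that $S_h=T+A^{U_h}$ is maximal for all $h$ in a nonempty open set $\Omega$. Changing the signs of $\xi$ and $h$ if necessary, choose $(x_1,v_1)\in G(T)$ with $\tau=\langle\xi,x_1\rangle>0$. Define
$$W=\{(w,s)\in X^*\times\mathbb R:w\in A0,\ s\xi-w\in T0\},\qquad g(h)=\sup_{(w,s)\in W}\bigl(s+\langle w,h\rangle\bigr).$$
The function $g$ is convex and lower semicontinuous, and it is nonnegative because $(0,0)\in W$. Since $U_h^*w=w+\langle w,h\rangle\xi$, we have
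$$\{\rho\in\mathbb R:\rho\xi\in S_h0\}=\{s+\langle w,h\rangle:(w,s)\in W\}.\tag{11}$$

The domain of $g$ is dense. To see this, let $(y,w')\in G(A)$, $\lambda\ge0$, and $h=\lambda y-x_1/\tau$. For $(w,s)\in W$, monotonicity gives
$$s+\langle w,h\rangle=\lambda\langle w,y\rangle+\tau^{-1}\langle s\xi-w,x_1\rangle\le\lambda\langle w',y\rangle+\tau^{-1}\langle v_1,x_1\rangle.$$
So the convex set $\operatorname{dom}g$ contains a translate of the dense convex cone generated by $D(A)$.

If $h\in\Omega\cap\operatorname{dom}g$, the set (11) is closed and bounded above. The supremum $g(h)$ is then attained at some $(w,s)\in W$, and $w\in\partial g(h)$. By Lemma 8, $g$ is finite everywhere.

Now let $h\in\Omega$. By (11), $S_h0$ does not contain the half-line $\mathbb R_+\xi$. By (1), there is $x\in D(S_h)$ with $t=\langle\xi,x\rangle>0$. Since $x\in D(T)$ and $x+th\in D(A)$, we have $th\in D(A)-D(T)$. Thus (4) gives
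$$\Omega\subset\bigcup_m m(C_A-C_T).$$
By Baire's theorem, the closed set $C_A-C_T$ has nonempty interior. Lemma 3(iii) gives (a). □

The hypothesis on $A0$ cannot be omitted. If $\dim X\geq 2$ and $M$ is a closed hyperplane through $0$, then $T=A=N_M$ satisfies (b) but not (a).

Whether Theorem 13 extends beyond Hilbert space depends on the geometry of the space.

**Theorem 16.** *Let $1<p<\infty$, and in Theorem 13 replace $H$ by $X$ and $O(H)$ by the group of isomorphisms of $X$. The resulting statement is true for $X=\ell^p$. It is false for $X=L^p(0,1)$ with $p\ne2$, even for densely defined subdifferentials.*

*Proof.* Let $X=\ell^p$. Sufficiency has already been proved. If (i)–(iii) of Theorem 13 fail, then, as before, neither domain has finite codimension.

Apply Lemma 5 with initial coordinate subspaces as $F$, then truncate and normalize. This gives unit vectors $\eta_1,\zeta_1,\eta_2,\zeta_2,\dots$ in $X^*$ with disjoint finite supports such that $\sigma_{C_T}(\eta_n)\to0$ and $\sigma_{C_A}(\zeta_n)\to0$. Let $a_n,b_n\in X$ be norming unit vectors for $\eta_n,\zeta_n$ with the same supports. Put
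$$Ux=x-\sum_n\langle\eta_n+\zeta_n,x\rangle(a_n+b_n).$$
Disjointness gives $\|U-I\|\le4$, $U^2=I$, and $U^*\eta_n=-\zeta_n$. Hence
$$\sigma_{U^{-1}C_A-C_T}(-\eta_n)=\sigma_{C_A}(\zeta_n)+\sigma_{C_T}(\eta_n)\to0.$$
The closed convex set $U^{-1}C_A-C_T$ is thus not a neighborhood of $0$, and so is not absorbing. By (4), $0\notin\operatorname{int}(D(A^U)-D(T))$. Theorem 15, applied to $T$ and $A^U$, gives an $h$ so small that $U_h$ is invertible and such that $T+A^{UU_h}$ is not maximal.

Now let $X=L^p(0,1)$ with $p\ne2$, and let $q$ be the conjugate exponent. In $X^*=L^q(0,1)$, let $r_n$ be the Rademacher functions and $u_n$ the normalized indicator of $(2^{-n},2^{1-n})$. Define
$$\phi(x)=\sum_n n^2\langle r_n,x\rangle^2,\qquad\psi(x)=\sum_n n^2\langle u_n,x\rangle^2,$$
and let $T=\partial\phi$ and $A=\partial\psi$.

Both functions are convex and lower semicontinuous. The first is finite on dyadic step functions, and the second on functions vanishing near $0$. So $T$ and $A$ are densely defined. The domains of $\phi$ and $\psi$ are proper subspaces, by the uniform boundedness principle. Thus (i)–(iii) of Theorem 13 all fail.

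The closed subspaces $M=\{\phi=0\}$ and $N=\{\psi=0\}$ lie in $D(T)$ and $D(A)$, respectively. Let $U$ be any isomorphism. By Khintchine's inequality $M^\perp$ is isomorphic to $\ell^2$, while $(U^{-1}N)^\perp$ is isomorphic to $\ell^q$. These spaces have no isomorphic infinite dimensional closed subspaces. Two closed subspaces with this property have finite dimensional intersection and, by Rosenthal's theorem [19], closed sum.

The sum of two closed subspaces is closed if and only if the sum of their annihilators is [20, Theorem 2.16]. So $M+U^{-1}N$ is closed and has finite codimension. The dense convex set $\Gamma(A^U)-\Gamma(T)$ contains this subspace and a basis of a complement. It therefore has interior and equals $X$. By Lemma 2, $T+A^U$ is maximal. □

Next we locate the hypotheses of [6, 7] among these results. An operator $T$ is *quasibounded* if, for every $r>0$, the elements $v$ with $(x,v)\in G(T)$, $\|x\|\le r$, and $\langle v,x\rangle\le r\|x\|$ form a bounded set. The theorem of Browder and Hess [7, Theorem 9] states that the sum of maximal monotone operators $T$ and $A$ on $X$ is maximal if $T$ is quasibounded and $0\in D(T)\cap D(A)$.

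**Proposition 17.** *Let $T$ be any maximal monotone operator on $X$.*

(i) *If (3) holds at $y$, then $y\in\overline{D(T)}$. If it holds at every point of an open set, that set lies in $D(T)$.*

(ii) *If $T$ is quasibounded, then $0\in\operatorname{int}D(T)$.*

*Proof.* Renorm so that $X$ and $X^*$ are strictly convex, and let $J$ be the duality mapping. For $y\in X$ and $0<\lambda\le1$, there is $(x_\lambda,v_\lambda)\in G(T)$ with $\lambda v_\lambda=J(y-x_\lambda)$ [3]. Monotonicity against a fixed point of the graph shows that $(x_\lambda)$ is bounded. Also,
$$\langle v_\lambda,x_\lambda-y\rangle=-\lambda^{-1}\|x_\lambda-y\|^2.\tag{12}$$
If $(v_\lambda)$ is bounded, then $x_\lambda\to y$ as $\lambda\to0$, and any weak cluster point of $(v_\lambda)$ belongs to $Ty$.

(i) By (12), the bound (3) at $y$ forces $x_\lambda\to y$. If (3) holds at $y+z$ for all small $z$, then
$$\langle v_\lambda,z\rangle\le-\langle v_\lambda,x_\lambda-(y+z)\rangle$$
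is bounded above for each such $z$. So $(v_\lambda)$ is bounded, and $y\in D(T)$.

(ii) Take $y=0$. Quasiboundedness and (12) bound $(v_\lambda)$, so $0\in D(T)$. The set $T0$ is also bounded. For $e\ne0$, the operator $T+N_{\mathbb Re}$ is maximal by the Browder–Hess theorem, and $\langle\cdot,e\rangle$ is bounded on its value at $0$. By (1), $te\in D(T)$ for some $t>0$. After subtracting a constant so that $0\in T0$, we see from (4) that $C_T$ is absorbing, and hence a neighborhood of $0$. Apply Lemma 3(i) with $Y=\{0\}$. □

Thus the hypotheses of [6, Theorems 5 and 10] imply Rockafellar's condition. So do those of [6, Theorem 13], where lower semicontinuity extends the growth bound from the dense domain to all of $X$. In Hilbert space, Corollary 11 shows that separate, rotation invariant hypotheses at a common point can go beyond domains with interior only by admitting domains of finite dimension or finite codimension.

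We finish with the consequence for variational inequalities.

**Corollary 18.** *Let $A$ be a densely defined maximal monotone operator on $H$ with $0\in D(A)\ne H$. Let $K\ne\{0\}$ be a closed convex set containing $0$. Consider the problem of finding $x\in D(A)\cap UK$ and $w\in Ax$ with*
$$\langle w+x-f,y-x\rangle\ge0\quad\text{for all }y\in UK.\tag{13}$$
*It is solvable for every $f\in H$ and every $U\in O(H)$ if and only if $K$ has finite codimension.*

*Proof.* By Minty's theorem, (13) is solvable for all $f$ exactly when $N_{UK}+A$ is maximal, that is, when $N_K+A^U$ is maximal. The set $A0$ contains no half-line. Also $0\notin\operatorname{int}D(A)$, since otherwise the dense convex set $\Gamma(A)$ would equal $H$, and Lemma 3(i) would give $D(A)=H$. Apply Theorem 13 with $T=N_K$. □

Problem (13) is the case of [6, Theorem 16] in which the pseudomonotone perturbation is the identity and the convex function is zero. That theorem asserts solvability on every nonempty bounded closed convex set. Corollary 18 shows that it needs a further hypothesis, even when the set meets the domain of the operator.

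## References

[1] S. Simons and C. Zălinescu, "Fenchel duality, Fitzpatrick functions and maximal monotonicity," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 1–22, 2005.

[2] S. Simons, *From Hahn–Banach to Monotonicity*, Lecture Notes in Mathematics 1693, Springer, 2nd edition, 2008.

[3] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Transactions of the American Mathematical Society*, vol. 149, pp. 75–88, 1970.

[4] H. Attouch, H. Riahi, and M. Théra, "Somme ponctuelle d'opérateurs maximaux monotones," *Serdica Mathematical Journal*, vol. 22, 1996.

[5] W. Yang, "Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification," arXiv:2609.10487, 2026.

[6] T. M. Asfaw, "Maximality theorems on the sum of two maximal monotone operators and application to variational inequality problems," *Abstract and Applied Analysis*, vol. 2016, 2016.

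[7] F. E. Browder and P. Hess, "Nonlinear mappings of monotone type in Banach spaces," *Journal of Functional Analysis*, vol. 11, pp. 251–294, 1972.

[8] J. von Neumann, "Zur Theorie der unbeschränkten Matrizen," *Journal für die reine und angewandte Mathematik*, vol. 161, pp. 208–236, 1929.

[9] P. A. Fillmore and J. P. Williams, "On operator ranges," *Advances in Mathematics*, vol. 7, pp. 254–281, 1971.

[10] Yu. Arlinskii and C. Tretter, "Everything is possible for the domain intersection dom $T$ ∩ dom $T^*$," arXiv:1911.05042, 2019.

[11] A. F. M. ter Elst and M. Sauter, "Nonseparability and von Neumann's theorem for domains of unbounded operators," arXiv:1504.07790, 2015.

[12] R. R. Phelps and S. Simons, "Unbounded linear monotone operators on nonreflexive Banach spaces," *Journal of Convex Analysis*, vol. 5, pp. 303–328, 1998.

[13] H. H. Bauschke, X. Wang, and L. Yao, "Examples of discontinuous maximal monotone linear operators and the solution to a recent problem posed by B. F. Svaiter," arXiv:0909.2675, 2009.

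[14] E. Ernst and M. Théra, "On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces," *Mathematical Programming*, vol. 117, pp. 149–161, 2009.

[15] J. Borwein, Y. Lucet, and B. Mordukhovich, "Compactly epi-Lipschitzian convex sets and functions in normed spaces," *Journal of Convex Analysis*, vol. 7, pp. 375–393, 2000.

[16] R. B. Israel, "Some generic results in mathematical physics," *Markov Processes and Related Fields*, vol. 10, pp. 517–521, 2004.

[17] L. Zajíček, "On the points of multiplicity of monotone operators," *Commentationes Mathematicae Universitatis Carolinae*, vol. 19, pp. 179–189, 1978.

[18] L. Veselý, "On the multiplicity points of monotone operators on separable Banach spaces," *Commentationes Mathematicae Universitatis Carolinae*, vol. 27, pp. 551–570, 1986.

[19] H. P. Rosenthal, "On totally incomparable Banach spaces," *Journal of Functional Analysis*, vol. 4, pp. 167–175, 1969.

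[20] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, 2011.
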